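\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Proposition}[Th]{Proposition}

\title{A Short Convergence Proof for Constrained Variable Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Constrained variable projection removes a least-squares block from a model and
applies a conditional-gradient method to the variables that are left.
Zangrando, Venturini, Rinaldi, and Tudisco bounded the smallest stationarity
gap of this method after $T$ iterations by the larger of an $O(T^{-1/2})$ term
and an $O(T^{-1})$ term. We prove their theorem, with the same hypotheses and
constants, in a few lines. The usual separate treatment of short and full steps
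is replaced by one linear inequality, valid for every admissible step and
applied at a single iteration. We also give a short proof of their result that
the constrained lower-level solution is differentiable everywhere exactly when
its constraint set is affine.
\end{abstract}

\section{Introduction}

In a separable least-squares model, fixing the nonlinear parameters leaves a
linear problem for the other unknowns. Variable projection, or VarPro
\cite{GP}, solves that problem exactly and optimizes only the nonlinear
parameters. Zangrando, Venturini, Rinaldi, and Tudisco \cite{ZVRT} extended
this approach to parameters with one block in a compact convex set and one free
block. Their method, CR-VarPro, moves the first block along a Frank--Wolfe
direction \cite{FW} and the second along the normalized negative gradient.

Their main result \cite[Theorem~5.1]{ZVRT} is a convergence rate for every
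stepsize rule that satisfies a lower bound and a sufficient decrease condition.
The proof follows a standard pattern. It derives a quadratic decrease estimate
for short steps and a linear one for full steps, partitions the iterations
accordingly, and sums over each class. The two sums are then merged into a
minimum, which is inverted by a second case distinction.

The aim of this note is to dispense with that pattern. Smoothness gives an
affine lower bound on the rate of descent along the search segment, and the
stepsize condition says that the step covers the whole part of the segment
where this bound is positive. Thus the decrease guaranteed for a full step is
guaranteed for \emph{every} admissible step. It is enough to use this fact
once, at an iteration whose decrease is no larger than the average.

\subsection{Contributions}
\begin{itemize}
\item We prove the convergence theorem of \cite{ZVRT} at full strength
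(Theorem~\ref{th:main}). The proof does not classify the steps, sum gap
estimates, or invoke an auxiliary lemma. Its tools are the Cauchy--Schwarz
inequality and the fundamental theorem of calculus.

\item Independently, we reprove the differentiability criterion of
\cite{ZVRT} (Proposition~\ref{prop:affine}) by differentiating a projection
along two kinds of segments. Tangent cones, the formula for the directional
derivative of a projection, supporting hyperplanes, and connectedness are no
longer needed.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:related} reviews the closest proofs.
Section~\ref{sec:setting} recalls the reduced problem and treats structured
lower-level variables. Section~\ref{sec:alg} describes the method, and
Section~\ref{sec:analysis} proves its convergence rate.

\section{Related Work}\label{sec:related}

VarPro was developed by Golub and Pereyra \cite{GP}. The constrained bilevel
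formulation, the algorithm, and both statements proved below are due to
\cite{ZVRT}. Our contribution concerns only the proofs.

\paragraph{Conditional-gradient methods for nonconvex problems}
Lacoste-Julien \cite{LJ} established the $O(T^{-1/2})$ rate on compact sets
for exact line search and for the step minimizing the quadratic upper model.
Beck \cite[Theorem~13.9]{Beck} gives a concise treatment of such rules, in
which a two-branch decrease estimate is summed and one good index is then
selected. The abstract stepsize conditions used here, and the partition of the
iterations used in \cite{ZVRT}, appear in the away-step analysis of Bomze,
Rinaldi, and Zeffiro \cite[Theorem~5.1]{BRZ}; a version with inexact gradients
is given in \cite{VCRT}. The separation of short and full steps is common to
\cite{Beck,BRZ,LJ,ZVRT} and persists in recent work on adaptive rules
\cite{GSH}. It can be avoided for the prescribed stepsize $1/\sqrt{T+1}$
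\cite[Theorem~4.7]{Pokutta}, but that result does not cover the rules
considered here.

These proofs are all elementary, and we share their two classical ingredients:
telescoping the objective values, and integrating the Lipschitz bound as in the
descent lemma. The linear estimate that we use is the familiar one for a full
step; see \cite[(9) and (13)]{LJ}. The simplification comes from deriving it
for all admissible steps at once, and from choosing the iteration before
estimating any gap.

\paragraph{Differentiability of metric projections}
The proof of \cite[Proposition~3.1]{ZVRT} uses the fact that, at a point of a
closed convex set, the directional derivative of the projection is the
projection onto the tangent cone \cite{Z}. We use only that a projection fixes
the set and is constant on the segment from a point to its image. Both
properties are classical; see \cite{FP,Z} for the general differentiability
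theory.

\section{Problem setting}\label{sec:setting}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and
$\|x\|_Q^2=\langle x,Qx\rangle$ for a positive definite matrix $Q$. A set
$\mathscr W\subseteq\R^N$ is \emph{Chebyshev} if each point of $\R^N$ has
exactly one Euclidean nearest point in $\mathscr W$.

\subsection{Bilevel problem formulation}
Let $\mathcal C=\mathcal C_A\times\R^{p_B}$, with
$\mathcal C_A\subset\R^{p_A}$ nonempty, compact, and convex. The problem
studied in \cite{ZVRT} is to minimize over
$\theta=(\theta_A,\theta_B)\in\mathcal C$ the reduced objective
\[
 f(\theta)=\frac12\|M_U(\theta)\widehat w(\theta)-y_U(\theta)\|^2
           +\frac\mu2R(\theta),
 \qquad
 \widehat w(\theta)=\underset{w\in\R^N}{\arg\min}\,
           \|M_L(\theta)w-y_L(\theta)\|^2 .
\]
Here $M_L(\theta),M_U(\theta)\in\R^{m\times N}$ have full column rank,
$y_L(\theta),y_U(\theta)\in\R^m$, and $R$ is a regularizer with weight
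$\mu\ge0$. The function $f$ is denoted by $\widehat f_U$ in \cite{ZVRT}. Its
particular form plays no role in Sections~\ref{sec:alg}
and~\ref{sec:analysis}, where $f$ may be any differentiable function.

\subsection{Structured lower-level variables}
Suppose that the eliminated variable is restricted to a Chebyshev set
$\mathscr W$. As in \cite{ZVRT}, we recall the Bunt--Motzkin theorem: every
Chebyshev subset of $\R^N$ is nonempty, closed, and convex
\cite[Chapter~12]{Deutsch}. Consequently, each $z\in\R^N$ has a unique nearest
point $\mathcal P^Q_{\mathscr W}(z)\in\mathscr W$ in any norm $\|\cdot\|_Q$.
The next result is not used in the convergence analysis.

\begin{Proposition}[{\cite[Proposition~3.1]{ZVRT}}]\label{prop:affine}
Let $\mathscr W\subseteq\R^N$ be Chebyshev, $m\ge N$, $\lambda>0$, and
$\Omega\in\R^{N\times N}$ invertible. The lower-level solution map
\[
 \Pi(M,y)=\mathcal P^{Q}_{\mathscr W}\bigl(Q^{-1}M^\top y\bigr),
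 \qquad Q=M^\top M+\lambda\Omega^\top\Omega,
\]
is differentiable on all of $\R^{m\times N}\times\R^m$ if and only if
$\mathscr W$ is affine.
\end{Proposition}

\begin{proof}
If $\mathscr W$ is a point, $\Pi$ is constant. Any other affine $\mathscr W$
has the form $w_0+\operatorname{range}(V)$ with $V$ of full column rank, and
the normal equations give the smooth expression
\[
 \Pi(M,y)=w_0+V(V^\top QV)^{-1}V^\top(M^\top y-Qw_0).
\]

For the converse, fix $M$ of rank $N$. Then
$P(z):=\mathcal P^Q_{\mathscr W}(z)=\Pi\bigl(M,M(M^\top M)^{-1}Qz\bigr)$ is
differentiable. Take $z$ in the affine hull of $\mathscr W$, put $c=P(z)$, and
let $J$ be the Jacobian of $P$ at $c$. For $w\in\mathscr W$ and $s\in[0,1]$,
\[
 P\bigl(c+s(w-c)\bigr)=c+s(w-c),
 \qquad
 P\bigl(c+s(z-c)\bigr)=c .
\]
The first identity follows from convexity. The second holds because the
condition characterizing $P(z)=c$, namely $\langle z-c,Q(v-c)\rangle\le0$ for
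all $v\in\mathscr W$, is preserved when $z-c$ is multiplied by $s$. Taking
right derivatives at $s=0$ gives $J(w-c)=w-c$ and $J(z-c)=0$. Since $z-c$ is a
linear combination of vectors $w-c$ with $w\in\mathscr W$, we get
$z-c=J(z-c)=0$. Hence $\mathscr W$ contains its affine hull.
\end{proof}

\section{The algorithm}\label{sec:alg}

Algorithm~\ref{alg} is the method of \cite{ZVRT}, with its block linear
minimization oracle written out.

\begin{algorithm}[ht]
\caption{CR-VarPro \cite{ZVRT}}\label{alg}
\begin{algorithmic}
\STATE Choose $\theta^{(0)}\in\mathcal C$
\FOR{$t=0,1,\dots$}
\STATE Let $\bar\theta^{(t)}$ minimize
  $\langle\nabla f(\theta^{(t)}),u\rangle$ over $u_A\in\mathcal C_A$,
  $\|u_B-\theta_B^{(t)}\|\le1$
\STATE Put $d^{(t)}=\bar\theta^{(t)}-\theta^{(t)}$ and
  $g_t=-\langle\nabla f(\theta^{(t)}),d^{(t)}\rangle$; stop if $g_t=0$
\STATE Select $\alpha_t\in(0,1]$ and put
  $\theta^{(t+1)}=\theta^{(t)}+\alpha_td^{(t)}$
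\ENDFOR
\end{algorithmic}
\end{algorithm}

Minimizing over each block separately shows that
\[
 g_t=\max_{u_A\in\mathcal C_A}
     \bigl\langle\nabla_{\theta_A}f(\theta^{(t)}),\theta_A^{(t)}-u_A\bigr\rangle
     +\bigl\|\nabla_{\theta_B}f(\theta^{(t)})\bigr\|.
\]
Both terms are nonnegative, so the gap $g_t$ vanishes precisely at first-order
stationary points. By convexity, the segment from $\theta^{(t)}$ to
$\bar\theta^{(t)}$ lies in $\mathcal C$. Its length satisfies
\[
 \|d^{(t)}\|\le\bar\Delta:=\sqrt{\Delta_A^2+1},
 \qquad \Delta_A:=\operatorname{diam}\mathcal C_A .
\]

\section{Theoretical analysis}\label{sec:analysis}

The stepsize conditions of \cite{ZVRT}, for constants $L>0$ and $\rho>0$, are
\begin{align}
 &\alpha_t\ge\bar\alpha_t:=\min\Bigl\{1,\frac{g_t}{L\bar\Delta^2}\Bigr\},
   \label{eq:step}\\
 &f(\theta^{(t)})-f(\theta^{(t+1)})\ge\rho\,\bar\alpha_tg_t .
   \label{eq:decrease}
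\end{align}
Let $g_T^*$ be the smallest gap with index $t<T$. If the method stops at such
an index, then $g_T^*=0$ and the bound below is trivial. We may therefore
suppose that $T$ steps are taken.

\begin{Th}[{\cite[Theorem~5.1]{ZVRT}}]\label{th:main}
Suppose that, on $\mathcal C$, the gradient $\nabla f$ is $L$-Lipschitz and
$f\ge f^*>-\infty$. If the stepsizes of Algorithm~\ref{alg} satisfy
\eqref{eq:step} and \eqref{eq:decrease}, then for every integer $T\ge1$,
\begin{equation}\label{eq:rate}
 g_T^*\le\max\left\{
   \sqrt{\frac{L\bar\Delta^2\bigl(f(\theta^{(0)})-f^*\bigr)}{\rho T}},\;
   \frac{2\bigl(f(\theta^{(0)})-f^*\bigr)}{T}\right\}.
\end{equation}
\end{Th}

\begin{proof}
Put $K=L\bar\Delta^2$ and $\varepsilon=(f(\theta^{(0)})-f^*)/T$. The first $T$
steps lower $f$ by at most $T\varepsilon$ in total, so one of them lowers it by
at most $\varepsilon$. Let $\theta,d,g,\alpha$ be the data of that step. For
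$s\in[0,1]$,
\[
 -\langle\nabla f(\theta+sd),d\rangle\ \ge\ g-Ls\|d\|^2\ \ge\ g-Ks .
\]
By \eqref{eq:step}, $g-Ks<0$ whenever $\alpha<s\le1$. Therefore
\begin{equation}\label{eq:key}
 \varepsilon\ \ge\ f(\theta)-f(\theta+\alpha d)
 \ \ge\ \int_0^\alpha(g-Ks)\,ds
 \ \ge\ \int_0^1(g-Ks)\,ds\ =\ g-\frac K2 .
\end{equation}
If $g>2\varepsilon$, this forces $g<K$, and then \eqref{eq:decrease} gives
$\varepsilon\ge\rho g^2/K$. Hence
$g_T^*\le g\le\max\{\sqrt{K\varepsilon/\rho},\,2\varepsilon\}$.
\end{proof}

We close with two comments on the scope of the result.

\paragraph{Smoothness on a level set}
The discussion preceding the theorem in \cite{ZVRT} asks for the Lipschitz
bound only on a level set. The conclusion remains true when $f$ is
differentiable on $\mathcal C$ and $\nabla f$ is $L$-Lipschitz on
$S=\{u\in\mathcal C:f(u)\le f(\theta^{(0)})\}$. Indeed, \eqref{eq:key} serves
only to exclude $g>\max\{2\varepsilon,K\}$, so it suffices to check that the
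search segment lies in $S$ when $g>K$. We have $\theta\in S$ by
\eqref{eq:decrease}, and $\varphi(s)=f(\theta+sd)$ satisfies
$\varphi'(0)=-g<0$. If the segment left $S$, there would be a first
$r\in(0,1]$ with $\varphi(r)=\varphi(0)$. Up to $r$ the segment lies in $S$,
so $\varphi'(s)\le Ks-g<0$ on $[0,r]$, contrary to Rolle's theorem.

\paragraph{Sharpness}
Let $\mathcal C_A$ be a point, $p_B=1$, and $f(\theta)=\theta_B^2/2$, so that
$L=K=1$ and $f^*=0$. Take unit steps from an integer $\theta_B^{(0)}=n\ge T$.
For $t<T$ we have $g_t=n-t\ge1$, and step $t$ lowers $f$ by exactly $g_t-K/2$.
Thus the decrease estimate in \eqref{eq:key} is attained, and
\eqref{eq:step}--\eqref{eq:decrease} hold with $\rho=1/2$. For $n=T=1$,
\eqref{eq:rate} is an equality. For $n=16$ and $T=8$, we have $g_T^*=9$ while
the first term of \eqref{eq:rate} is $\sqrt{32}$, so the second term cannot be
omitted.

\section{Conclusions}

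The convergence rate of CR-VarPro follows from one inequality at one iteration.
The lower bound on the stepsize guarantees a decrease of at least
$g_t-L\bar\Delta^2/2$ for steps of any admissible length. At a step of at most
average decrease, this leaves only a substitution into the sufficient decrease
condition. The resulting proof is self-contained and retains the hypotheses and
constants of \cite{ZVRT}.

\end{document}
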